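\documentclass{article}

\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bn}{\bm{n}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}

\title{Polynomial Model Extraction via Counterfactual Queries:\\ Sharp Bounds for Every Norm}
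\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A counterfactual explanation is a closest point at which a classifier changes its decision. Such explanations help an attacker to copy the classifier, and it has been suggested that a non-differentiable distance limits this risk. We determine how much protection any norm gives to a classifier defined by an irreducible polynomial of degree $d$ in $p$ features with a nonsingular decision boundary. Let $s$ be the largest dimension of a normal cone of the unit ball. For fixed $d\ge3$, exact extraction takes
\[
(1+o(1))\,\frac{\max\{s^d,\;p^{d-1}\}}{d!}
\]
counterfactual queries as $p\to\infty$, uniformly over all norms. For $d=2$ it takes $\Theta(s^2+p)$ queries. Corners of the unit ball thus begin to matter only when $s$ reaches the order $p^{1-1/d}$. Several cases are settled exactly. Every polyhedral norm requires $\binom{p+d}{d}-1$ queries. Under an $\ell_q$-norm with $1<q<\infty$, almost every model of degree $d\ge 3$ requires this number divided by $p$ and rounded up. Quadratic classifiers require $p+1$ queries under every differentiable norm. The lower bounds apply to adaptive randomized attacks with free access to labels.
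\end{abstract}

\section{Introduction}
A service that explains its decisions gives away more than the decisions themselves. Counterfactual explanations \citep{wachter} are a clear case: the smallest change that reverses a decision ends exactly on the decision boundary, and its direction says something about the slope of that boundary. The owner of the model chooses the norm in which changes are measured. It is natural to ask how much this choice can delay an attacker who wants to copy the model.

With labels alone, linear classifiers can be extracted approximately by line searches \citep{lowd}, and \citet{tramer} attack many further model classes. \citet{beneliezer} study active learning of polynomial threshold functions from signs of derivatives. \citet{milli} show that gradient explanations can save a factor of the dimension in reconstructing two-layer networks.

Attacks based on counterfactuals were developed by \citet{aivodji} and \citet{wang}. \citet{dissanayake} observe that a Euclidean counterfactual reveals a tangent hyperplane and derive approximation guarantees from this. \citet{khouna} extract decision trees exactly. Learning theory studies the same oracle under the name of minimum-distance contrastive examples \citep{mansouri,ravari}. The closest work to ours is that of \citet{otto}. They extract a hyperplane in $\R^p$ with one query if the norm is differentiable and with $p+1$ queries otherwise, and conclude that non-differentiable norms protect the model better. Their bounds are upper bounds and concern linear models. They name quadratic and kernel classifiers as directions for further research.

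We treat polynomial classifiers of every degree $d\ge2$, the class behind quadratic discriminant analysis, logistic regression with interaction terms, and support vector machines with polynomial kernels. Here the division into differentiable and non-differentiable norms is too coarse. The cost of extraction is governed by an integer $s\in\{1,\dots,p\}$, the dimension of the sharpest corner of the unit ball.

Writing $N=\binom{p+d}{d}$, our contributions are as follows.
\begin{enumerate}
\item We determine the query complexity for every norm, including the leading constant when $d\ge3$. A norm with $s=o(p^{1-1/d})$ is asymptotically no safer than the Euclidean norm.
\item We show that polyhedral norms are the safest of all norms and require exactly $N-1$ queries. Differentiable norms require $(N-1)/p$ queries, up to an additive $(p-1)/2$.
\item We prove lower bounds against adaptive randomized attacks without any regularity assumption on the norm.
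\end{enumerate}

The upper bounds are related to interpolation with derivative conditions, where the central result is the theorem of \citet{ah}. Its extension by \citet{bo} gives our exact count for almost every model under $\ell_q$-norms. Those theorems concern freely chosen points and directions, whereas in a worst-case attack the points lie on a prescribed hypersurface and the norm decides which derivatives are revealed. To handle this we combine an exchange argument of \citet{adlandsvik}, in the form given by \citet{bc}, with a structural result on spaces of polynomials about which an answer reveals little (Lemma~\ref{lem:structure}).

\section{Preliminaries}
Vectors in feature space are set in boldface and indexed by superscripts. We fix $p,d\ge2$ and a norm $\|\cdot\|$ on $\R^p$ with dual norm $\|\cdot\|_*$. The symbol $|\cdot|$ stands for a Euclidean norm, and $t_+=\max\{t,0\}$. Let $\cP$ be the space of real polynomials of degree at most $d$ on $\R^p$, and put
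\[
N_j=\binom{j+d}{d},\qquad N=N_p=\dim\cP .
\]
A polynomial $f\in\cP$ classifies $\bx$ as \textit{`Yes'} if $f(\bx)\ge0$ and as \textit{`No'} otherwise. We call $f$ \emph{regular} if it satisfies two assumptions:
\begin{enumerate}
\item[(A1)] $f$ has degree $d$ and is irreducible over $\R$.
\item[(A2)] The zero set $X$ of $f$ is nonempty, and $\nabla f\ne\bm 0$ on $X$.
\end{enumerate}
Almost every polynomial that takes both signs is regular. Some form of (A1) is needed, since a factor $|\bx-\bm c|^2-1$ with $\bm c$ sufficiently far away affects none of finitely many given queries. We often use the following consequence of regularity: a polynomial that is not divisible by $f$ vanishes only on a subset of $X$ of dimension at most $p-2$. In particular, the classifier determines $f$ up to a positive factor. Standard facts on semialgebraic sets can be found in \citet{bcr}.

\begin{definition}[Queries]
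A factual query at $\by\in\R^p$ returns the label of $\by$. A counterfactual query returns a point $q_{CF}(\by)\in X$ that minimizes $\|\bx-\by\|$ over $\bx\in X$.
\end{definition}

By (A2), this is a closest point in the closure of the opposite class, as in \citet{otto}. Answers are exact real vectors. An attack may be adaptive and randomized, and it succeeds if it outputs a positive multiple of $f$. Attacks and tie-breaking rules are Borel measurable.

\begin{definition}[Extraction Complexity]
$Q$ is the least $k$ with the following property. For every compact set $K$ of regular polynomials, some attack uses at most $k$ counterfactual queries and finitely many factual queries, and succeeds with probability at least $2/3$ for every $f\in K$ and every tie-breaking rule.
\end{definition}

The set $K$ represents prior bounds on the model, like the bounds on the weights assumed by \citet{lowd}. Our attacks use it only to choose step sizes, and those of Theorems~\ref{thm:passive} and~\ref{thm:universal} do not use it at all. Each of them makes a single factual query, and $2/3$ can be replaced by any number below one.

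\begin{definition}[Corner Dimension]
For $\bv\ne\bm0$, let $L(\bv)$ be the linear span of the subdifferential $\partial\|\bv\|$. The corner dimension of the norm is $s=\max_{\bv\neq\bm 0}\dim L(\bv)$.
\end{definition}

\begin{example}
A norm is differentiable away from $\bm 0$ if and only if $s=1$. Polyhedral norms, such as $\ell_1$ and $\ell_\infty$, have $s=p$, and so does $\|\cdot\|_1+\|\cdot\|_2$. If the features are split into $m$ blocks, the maximum of the Euclidean norms of the blocks has $s=m$. Hence every value of $s$ occurs.
\end{example}

The following theorem is our main result. Table~\ref{tab:results} lists its most concrete cases.

\begin{theorem}\label{thm:main}
For every norm on $\R^p$ and every $d\ge2$,
\[
\max\Big\{\frac{N-1}{p},\;N_s-1,\;p+1\Big\}\le Q\le N-1 .
\]
Moreover, the following hold.
\begin{enumerate}[(i)]
\item If $s=p$, then $Q=N-1$.
\item If $s=1$, then $Q\le\frac{N-1}{p}+\frac{p-1}{2}$. In particular, $Q=p+1$ when $d=2$.
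\item If $d=2$, then $Q\le N_s+p+s\ln p$, so that $Q=\Theta(s^2+p)$.
\item If $d\ge3$ is fixed and $p\to\infty$, then $Q=(1+o(1))\max\{s^d,p^{d-1}\}/d!$, uniformly over all norms on $\R^p$.
\end{enumerate}
\end{theorem}

It follows from Theorems~\ref{thm:diff}, \ref{thm:universal}, \ref{thm:general}, \ref{thm:lower} and~\ref{thm:corner}, together with the inequality $N_j-1\ge j^d/d!$. Proofs are given in the appendix.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|l||c|c|}\hline
Norm & Degree & Models & $\#$Queries & Theorems\\\hline\hline
Differentiable & $2$ & Worst case & $p+1$ & \ref{thm:diff}, \ref{thm:lower}\\\hline
$\ell_q$, $1<q<\infty$ & $\ge3$ & Almost all & $\lceil (N-1)/p\rceil$ & \ref{thm:passive}, \ref{thm:lower}\\\hline
Polyhedral & $\ge2$ & Worst case & $N-1$ & \ref{thm:universal}, \ref{thm:corner}\\\hline
Arbitrary & $2$ & Worst case & $\Theta(s^2+p)$ & \ref{thm:general}, \ref{thm:lower}, \ref{thm:corner}\\\hline
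Arbitrary & $\ge3$ & Worst case & $\sim\max\{s^d,p^{d-1}\}/d!$ & \ref{thm:general}, \ref{thm:lower}, \ref{thm:corner}\\\hline
\end{tabular}
\caption{Counterfactual queries necessary and sufficient for exact extraction.}
\label{tab:results}
\end{table}

\section{Counterfactual Queries}
We begin with what a single answer reveals. We then describe the attacks, and finally show that they cannot be improved.

\subsection{Candidate Models}
The optimality condition used by \citet{otto} for hyperplanes carries over to curved boundaries.

\begin{lemma}\label{lem:opt}
If $\by\notin X$ and $\bx=q_{CF}(\by)$, then $-\sgn(f(\by))\nabla f(\bx)/\|\nabla f(\bx)\|_*\in\partial\|\bx-\by\|$. Hence $g=f$ solves the linear system
\begin{equation}\label{eq:constraint}
g(\bx)=0,\qquad \nabla g(\bx)\in L(\bx-\by).
\end{equation}
\end{lemma}

Algorithm~\ref{alg} collects these equations until they determine $f$.

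\begin{algorithm}[h]
\caption{Extracting $f$ from counterfactuals}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} Counterfactual query $q_{CF}$, norm $\|\cdot\|$, query distribution $\mu$ with a density.
\State $\widetilde W\gets\cP$
\While{$\dim\widetilde W>1$}
\State Draw $\by\sim\mu$ and query $\bx\gets q_{CF}(\by)$
\State $\widetilde W\gets\{g\in\widetilde W\mid g\text{ satisfies \eqref{eq:constraint}}\}$
\EndWhile
\State \textbf{return} a generator of $\widetilde W$, with its sign fixed by one factual query
\end{algorithmic}
\end{algorithm}

For the analysis we pass to $\cR=\cP/\R f$, the space of restrictions to $X$. The preimage in $\cP$ of a subspace $W\subseteq\cR$ is written $\widetilde W$, so the algorithm stops when $W=0$. For $\bx\in X$ put
\[
J_{\bx}g=\big(g(\bx),\,dg(\bx)|_{T_{\bx}X}\big),\qquad \rk W=\max_{\bx\in X}\dim J_{\bx}W\le p .
\]
Since $\nabla f(\bx)\in L(\bx-\by)$, the system \eqref{eq:constraint} confines $J_{\bx}g$ to a subspace of dimension at most $s-1$. Call $\bx$ \emph{good} for $W\ne0$ if $\dim J_{\bx}W=\rk W$ and $\bx$ is not a common zero of $W$. A good answer lowers $\dim W$ by at least
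\begin{equation}\label{eq:gain}
\max\{1,\;\rk W-s+1\}.
\end{equation}
The attack therefore slows down only on spaces of small rank. Such spaces are small.

\begin{lemma}\label{lem:rank}
If $\rk W=j$, then $\dim W\le N_j-1$.
\end{lemma}

\subsection{Extracting the Polynomial}
Random queries need not have good answers. For example, a flat face of the unit ball can send an open set of queries to a single point of $X$. The attacker avoids this by querying very close to the boundary.

\begin{lemma}\label{lem:sampling}
Let $K$ be a compact set of regular polynomials, $D\ge d$ and $\eta>0$. With at most $s$ counterfactual queries to $f\in K$, the attacker can almost surely construct a distribution $\mu$ with a density and with the following property. For every polynomial $h$ of degree at most $D$ that is not divisible by $f$,
\[
\Pr_{\by\sim\mu}\big[h(q_{CF}(\by))=0\big]\le\eta ,
\]
however ties are broken.
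\end{lemma}

We call a property of tuples in $X^k$ \emph{generic} if it holds outside the zero set of a polynomial that does not vanish identically on $X^k$ and whose degree is bounded in terms of $p,d,k$.

\begin{corollary}\label{cor:generic}
Fix $k$ and $\delta>0$. For suitable $D$ and $\eta$, with probability at least $1-\delta$, every answer in Algorithm~\ref{alg} is good for the current space $W$, and the answers to the first $k$ draws from $\mu$ have any prescribed generic property.
\end{corollary}

\subsubsection{Differentiable Norms}
If $s=1$, then \eqref{eq:constraint} says that $J_{\bx}g=0$. Write $W(\bx^1,\dots,\bx^k)$ for the set of $g\in W$ with $J_{\bx^i}g=0$ for all $i$. This is the kernel of a matrix whose entries are polynomials in the $\bx^i$, so its dimension takes its minimum value generically. Let $\kappa(W)$ be the least $k$ for which this minimum is zero, and put
\[
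k_0=\Big\lfloor\frac{N-1}{p}+\frac{p-1}{2}\Big\rfloor .
\]
Equations from different points can be dependent. The next lemma limits the loss, for every regular $f$.

\begin{lemma}\label{lem:exchange}
For every nonzero subspace $W\subseteq\cR$,
\[
\kappa(W)\le\max_{0\ne V\subseteq W}\Big(\frac{\dim V}{\rk V}+\frac{\rk V-1}{2}\Big).
\]
Consequently $\kappa(\cR)\le k_0$, and $\kappa(W)\le k_0-1$ if $\dim W\le N-1-p$.
\end{lemma}

\begin{theorem}\label{thm:diff}
For every differentiable norm, $Q\le k_0$.
\end{theorem}

Under the usual differentiable norms, the attacker does not even have to choose the queries. It suffices to see the queries and answers of other users.

\begin{theorem}\label{thm:passive}
Let the norm be $\ell_q$ with $1<q<\infty$, and let $\mu$ be any distribution with a density. For every regular $f$, Algorithm~\ref{alg} almost surely succeeds within $k_0$ counterfactual queries. If $d\ge3$, then for almost every regular $f$ it almost surely succeeds within $\lceil(N-1)/p\rceil$ counterfactual queries.
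\end{theorem}

\subsubsection{Non-differentiable Norms}
We first bound what any norm can achieve. The idea is that an answer either lies outside the known part of the boundary, or reveals the exact normal at a known point.

\begin{theorem}\label{thm:universal}
For every norm, there is an attack that almost surely extracts any given regular $f$ with at most $N-1$ counterfactual queries.
\end{theorem}

For intermediate values of $s$, we need to know which spaces have small rank. An obvious example is the space of polynomials in a few linear forms. Up to a small error, it contains every other example.

\begin{lemma}\label{lem:structure}
There is a constant $c_d$, depending only on $d$, with the following property. If $\rk W=j\ge1$, then there is a surjective linear map $\pi:\R^p\to\R^j$ such that the polynomials of the form $G\circ\pi$ in $\widetilde W$ have codimension at most $c_d(j^{d-1}+p^{d-2})$ in $\widetilde W$.
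\end{lemma}

Every answer supplies the equation $g(\bx)=0$, whatever the norm. These equations shrink all spaces of polynomials in few linear forms at the same time.

\begin{lemma}\label{lem:position}
The following property of $(\bx^1,\dots,\bx^k)\in X^k$ is generic. For every $j\le p$ and every surjective linear map $\pi:\R^p\to\R^j$, the polynomials $G\circ\pi\in\cP$ that vanish at all $\bx^i$ form a space of dimension at most $(N_j-k)_++pj+1$.
\end{lemma}

Thus the first $k_0$ queries do two jobs. They remove most of $\cR$, and they count in full against the roughly $N_s$ dimensions that a corner can shield. This is why the final bound is a maximum rather than a sum.

\begin{theorem}\label{thm:general}
If $d=2$, then $Q\le N_s+p+s\ln p$. If $d\ge3$ is fixed, then $Q\le(1+o(1))\max\{s^d,p^{d-1}\}/d!$ as $p\to\infty$, uniformly over all norms.
\end{theorem}

\subsection{Lower Bounds}
An answer consists of $p$ real numbers, but this alone proves nothing, since an irregular map can encode many numbers in one. An answer also certifies that an entire ball contains no boundary point. We show that, even so, it removes at most $p$ dimensions.

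Call $(A,S)$ \emph{admissible} if $A\subseteq\cP$ is a subspace and $S\subseteq A$ is a Borel set of regular polynomials that is closed under positive scaling and has positive Lebesgue measure in $A$.

\begin{lemma}\label{lem:key}
Let ties be broken lexicographically, let $(A,S)$ be admissible, and let $\by\in\R^p$. There are a point $\bx$, a vector $\bn\ne\bm0$ and an admissible pair $(A',S')$ with $S'\subseteq S$ such that every model in $S'$ answers $\by$ with $\bx$, and
\[
\{h\in A\mid h(\bx)=0,\ \nabla h(\bx)\in\R\bn\}\subseteq A'\subseteq A .
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
For every norm, $Q\ge\max\{(N-1)/p,\,p+1\}$. If ties are broken lexicographically, an attack with fewer counterfactual queries has success probability zero for almost every regular $f$.
\end{theorem}

The second bound uses a corner $\bv$ of the unit ball. We construct an $N_s$-dimensional family of models for which every query has an optimal counterfactual in the direction $\pm\bv$. Each answer then reveals a single number.

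\begin{theorem}\label{thm:corner}
For every norm, $Q\ge N_s-1$.
\end{theorem}

For polyhedral norms this family is open in $\cP$, up to a null set. The protection is therefore not confined to degenerate models.

\begin{example}
Let $p=d=2$ and $f=x_1^2+x_2^2-1$. Euclidean queries at $(2,0)$ and $(0,2)$ leave the candidates spanned by $f$ and $(x_1+x_2-1)^2$. A third query at $(-2,0)$ eliminates the square. Under the $\ell_1$-norm, the conics near $9x_1^2-x_2^2=1$ answer every query by changing only $x_1$, and five queries are necessary.

With $p=100$ features, quadratic classifiers require $101$ queries under $\ell_2$ and $5{,}150$ under $\ell_1$. Almost every cubic classifier requires $1{,}769$ queries under $\ell_2$ and no regular one requires more than $1{,}818$, whereas the worst case under $\ell_1$ is $176{,}850$.
\end{example}

\section{Robust Counterfactual Queries}
A robust counterfactual \citep{maragno,otto} is a closest point $\bz$ such that a prescribed ball around $\bz$ lies in the closure of the opposite class. We consider a Euclidean ball of known radius $\rho>0$. Recall that the \emph{reach} of $X$ is the supremum of the distances within which every point has a unique Euclidean nearest point on $X$ \citep{federer}. Below this scale, robustness does not slow down the attack.

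\begin{corollary}\label{cor:robust}
Both query bounds of Theorem~\ref{thm:passive} remain achievable with robust counterfactuals and one factual query, for the models whose boundary has reach greater than $\rho$.
\end{corollary}

\section{Conclusion}
For polynomial classifiers, the protection that a norm provides is determined by its corner dimension $s$. Up to $s\approx p^{1-1/d}$, extraction costs on the order of $p^{d-1}$ queries, as it does for the Euclidean norm. Beyond this threshold the cost grows like $s^d$. Polyhedral norms attain the maximum, one query per free parameter. For these models, our results confirm that the norm matters as \citet{otto} suggested, and they show that non-differentiability alone is not enough.

Several restrictions remain. Answers are assumed exact, and we do not analyze numerical stability. The model must be regular, and Theorems~\ref{thm:diff} and~\ref{thm:general} use prior bounds on it to set step sizes. The quantity $Q$ is a worst case over models, so a particular model may be easier to extract. For $d=2$ and $s$ of order $\sqrt p$, our bounds differ by a factor of up to $2+o(1)$. Finally, we leave open the complexity of robust counterfactuals for non-differentiable distances and for radii beyond the reach.

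\newpage
\appendix

\section{Proofs}
Distances are taken in the norm $\|\cdot\|$ unless stated otherwise. Null sets in $X^k$ refer to surface measure. By Fubini's theorem, a polynomial that does not vanish identically on $X^k$ vanishes only on a null set.

\subsection{Candidate Models and Sampling}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Assume $f(\by)<0$; the other case follows by negating $f$. Then $f\le0$ on the ball with center $\by$ and radius $\|\bx-\by\|$, so $\bx$ maximizes $f$ on this convex set. Hence $\nabla f(\bx)^\top(\bz-\bx)\le0$ for all $\bz$ in the ball. This means that $\nabla f(\bx)^\top(\bx-\by)=\|\nabla f(\bx)\|_*\|\bx-\by\|$, which is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Assume $W\neq0$. Let $\bx$ be good for $W$ and choose $g_0\in W$ with $g_0(\bx)\ne0$. Near $\bx$, the map on $X$ given by the ratios $g/g_0$, with $g$ in a basis of $W$, has constant rank $j-1$. By the rank theorem,
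\begin{equation}\label{eq:coordinates}
\text{all ratios $g/g_0$, $g\in W$, depend only on }\varphi_1,\dots,\varphi_{j-1},
\end{equation}
where $\varphi_1,\dots,\varphi_{p-1}$ are smooth local coordinates on $X$ that vanish at $\bx$.

Let $\Lambda$ be the $j$-dimensional affine space through $\bx$ spanned by the first $j-1$ coordinate tangent vectors and a vector transversal to $X$. Then $\varphi_1,\dots,\varphi_{j-1}$ are local coordinates on $X\cap\Lambda$. If $g\in\widetilde W$ vanishes on $\Lambda$, then by \eqref{eq:coordinates} it vanishes on an open subset of $X$, so $g\in\R f$. Since $f|_\Lambda\ne0$, we get $g=0$. Thus $\widetilde W$ embeds in the polynomials of degree at most $d$ on $\Lambda$, and $\dim W+1\le N_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
We use Theorem~1.1 of \citet{bl}. If $Z\subseteq\R^p$ is a common zero set of polynomials of degree at most $D$ and $\dim Z\le p-2$, then a uniform point in a Euclidean ball of radius $\sigma$ lies within Euclidean distance $\gamma$ of $Z$ with probability at most
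\begin{equation}\label{eq:tube}
4\,(4pD\gamma/\sigma)^2\,\big(1+(4D+1)\gamma/\sigma\big)^{p-2}.
\end{equation}
Implicit constants below depend only on $K,p,D$ and the norm.

Query a uniform point $\by^0$ of the unit ball. Almost surely $\by^0\notin X$. Let $\bx^0$ be the answer, and put
\[
\bv=\frac{\by^0-\bx^0}{\|\by^0-\bx^0\|},\qquad \ba=\frac{\nabla f(\bx^0)}{\nabla f(\bx^0)^\top\bv}.
\]
By Lemma~\ref{lem:opt}, $\|\ba\|_*=\ba^\top\bv=1$ and $\ba\in L(\bv)$. Each member of $K$ changes sign, so by compactness $\bx^0$ lies in a ball that depends only on $K$. Again by compactness, $|\nabla f(\bx^0)|$ is bounded below and the second derivatives of $f$ near $\bx^0$ are bounded above. Hence, for small $\bw$,
\begin{equation}\label{eq:flat}
\dist(\bx^0+\bw,X)=|\ba^\top\bw|+O(|\bw|^2).
\end{equation}
Indeed, moving along $\pm\bv$ gives the upper bound. The lower bound holds because a nearest zero $\bz$ satisfies $|\bz-\bx^0|=O(|\bw|)$, and therefore $\ba^\top(\bz-\bx^0)=O(|\bw|^2)$.

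Let $m=\dim L(\bv)\le s$. Choose $\bu^2,\dots,\bu^m$ of norm at most $1/2$ such that an element of $L(\bv)$ is determined by its inner products with $\bv,\bu^2,\dots,\bu^m$. By \eqref{eq:flat}, a query at $\bx^0+t(\bv+\bu^i)$ reveals the distance $t(1+\ba^\top\bu^i)+O(t^2)$. Given $\varepsilon>0$, the attacker chooses $t>0$ so small that these $m-1$ queries yield an estimate $\hat\ba$ with $|\hat\ba-\ba|\le\varepsilon$.

Let $\mu$ be uniform on the slab $\{\bx^0+\bw\mid |\bw|\le\varepsilon,\ |\hat\ba^\top\bw|\le\varepsilon^2\}$. By \eqref{eq:flat}, every point of the slab is within $O(\varepsilon^2)$ of $X$. If its answer is a zero of $h$, it is thus within $O(\varepsilon^2)$ of $Z=\{f=h=0\}$. By \eqref{eq:tube}, such points fill a fraction $O(\varepsilon^2)$ of the ball of radius $\varepsilon$, while the slab fills a fraction $\Omega(\varepsilon)$. The probability in question is therefore $O(\varepsilon)$, which is at most $\eta$ for small $\varepsilon$.
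\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
The condition $J_{\bx}g=0$ says that $g(\bx)$ and the $2\times2$ minors of $(\nabla g(\bx),\nabla f(\bx))$ vanish. Hence the points that are not good for $W$ lie in the zero set of a polynomial of bounded degree that is not divisible by $f$. Given the past, an answer fails to be good with probability at most $\eta$, and $N-1$ good answers end the algorithm.

Let $H$ be the polynomial of a generic property. Suppose that $H(\bx^1,\dots,\bx^{i-1},\cdot)$ does not vanish identically on $X^{k-i+1}$. Fix values of the last $k-i$ arguments for which it is not identically zero as a function of $\bx^i\in X$. By Lemma~\ref{lem:sampling}, the supposition passes from $i$ to $i+1$ except with probability $\eta$. It suffices to take $\eta=\delta/(N+k)$.
\end{proof}

\subsection{Differentiable Norms}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
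The exchange step below follows \citet{adlandsvik} and \citet[Lemma~3.2]{bc}. Let $\kappa=\kappa(W)$, and let $V\subseteq W$ have the least dimension among the subspaces with $\kappa(V)=\kappa$. Let $m_k$ be the minimum dimension of $V(\bx^1,\dots,\bx^k)$, with $m_0=\dim V$. For almost every tuple,
\[
r_k:=m_{k-1}-m_k=\dim J_{\bx^k}V(\bx^1,\dots,\bx^{k-1}).
\]
Thus $j:=\rk V=r_1\ge r_2\ge\dots\ge r_\kappa\ge1$. We claim that no value below $j$ is repeated.

Suppose that $r_{k+1}=r_{k+2}<j$ with $k+2\le\kappa$. For almost all choices of the points, $J_{\bx}V(\bx^1,\dots,\bx^k,\bz)$ is contained in both $J_{\bx}V(\bx^1,\dots,\bx^k)$ and $J_{\bx}V(\bz,\bx^2,\dots,\bx^k)$. All three have the same dimension, so they are equal. We exchange the $k$ points one at a time and apply Fubini's theorem. For almost every $\bx$, this gives a space $U_{\bx}$ of dimension $r_{k+1}$ such that
\[
J_{\bx}V(\bx^1,\dots,\bx^k)=U_{\bx}\quad\text{for almost every }(\bx^1,\dots,\bx^k).
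\]
Let $\Omega$ be the open set of tuples for which $V(\bx^1,\dots,\bx^k)$ has dimension $m_k$, and let $V'$ be the span of these spaces. They vary continuously on $\Omega$, so $J_{\bx}V'\subseteq U_{\bx}$ for almost every $\bx$. Hence $\rk V'<j$ and $V'\ne V$. But $V'(\bx^1,\dots,\bx^k)=V(\bx^1,\dots,\bx^k)$ on $\Omega$ and $k<\kappa$, so $\kappa(V')=\kappa$. This contradicts the choice of $V$ and proves the claim.

It follows that $\dim V=\sum_{k\le\kappa} r_k\ge\kappa j-j(j-1)/2$, which is the first assertion. For the others, put $\beta_j=(N_j-1)/j+(j-1)/2$. In
\begin{equation}\label{eq:monotone}
\frac{N_j-1}{j}=\sum_{e=1}^d\frac{(j+1)\cdots(j+e-1)}{e!}
\end{equation}
every term is nondecreasing in $j$, and the term $e=2$ equals $(j+1)/2$. So $\beta_j\ge\beta_{j-1}+1$. By Lemma~\ref{lem:rank}, a subspace of rank $j$ contributes at most $\beta_j$ to the maximum, and $\beta_j\le\beta_p-1$ for $j<p$. If $\dim W\le N-1-p$, then subspaces of rank $p$ also contribute at most $\beta_p-1$. Finally, $k_0=\lfloor\beta_p\rfloor$.
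\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diff}]
Lemma~\ref{lem:sampling} uses one query, with answer $\bx^0$. This query already supplies the equations $J_{\bx^0}g=0$. They have rank $p$, as one sees on affine functions. We start Algorithm~\ref{alg} from their solution space $W$, which has dimension $N-1-p$. By Lemma~\ref{lem:exchange} and Corollary~\ref{cor:generic}, another $k_0-1$ queries suffice with probability at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:passive}]
Let $\psi(\ba)_i=\sgn(a_i)|a_i|^{1/(q-1)}$. By Lemma~\ref{lem:opt}, a query with answer $\bx$ has the form $\bx+t\,\psi(\nabla f(\bx))$ with $t\in\R$. Partition a proper algebraic subset $Z\subset X$ into finitely many smooth manifolds on which the signs of the partial derivatives of $f$ are constant. The queries answered in $Z$ then lie in finitely many smooth images of manifolds of dimension at most $p-1$, and so form a null set. Thus $\mu$ has the property in Lemma~\ref{lem:sampling} with $\eta=0$, and the first claim follows from Lemma~\ref{lem:exchange}.

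Now let $d\ge3$ and $k=\lceil(N-1)/p\rceil$. We must show that $\kappa(\cR)\le k$ for almost every regular $f$. Theorem~1.1 of \citet{bo} gives the following. For general points $\bx^i$ and general linear subspaces $T_i\subseteq\R^p$ of dimensions $a_i$, the conditions $g(\bx^i)=0$ and $dg(\bx^i)|_{T_i}=0$ have rank $\min\{\sum_i(a_i+1),N\}$ on $\cP$. There are five exceptions, and in each of them at least five of the $a_i$ equal $p$.

Choose $a_1,\dots,a_k\in\{0,\dots,p-1\}$ with $\sum_i(a_i+1)=N-1$. The solutions form a line $\R f_0$. Enlarging any one $T_i$ by a general direction raises the rank to $N$, so $\nabla f_0(\bx^i)\ne\bm0$ for every $i$. Consider the complex variety
\[
I=\{(f,\bx^1,\dots,\bx^k)\mid f(\bx^i)=0,\ \nabla f(\bx^i)\ne\bm0\text{ for all }i\}.
\]
Its projection to $f$ is a submersion, hence open, and the fibers over the dense open set of irreducible $f$ are irreducible. So $I$ is irreducible. On $I$, the conditions $g(\bx^i)=0$, $\nabla g(\bx^i)\in\mathbb C\nabla f(\bx^i)$ have rank at most $N-1$, with equality at the point just constructed. Equality therefore holds on a dense Zariski-open subset of $I$.

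For almost every real $f$, this subset meets the fiber over $f$, and $f$ is irreducible over $\mathbb C$. If such an $f$ is regular, then $X^k$ is Zariski dense in the fiber. Hence the rank is $N-1$ at some real tuple, that is, $\kappa(\cR)\le k$.
\end{proof}

\subsection{Non-differentiable Norms}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Suppose that the attacker knows a subspace $\widetilde W\ni f$ of dimension at least two. We show that one query almost surely lowers its dimension. The common zero set $Z$ of $\widetilde W$ is known, lies in $X$, and has dimension at most $p-2$. An answer $\bx\notin Z$ gives the new equation $g(\bx)=0$, so we may assume $Z\ne\emptyset$.

Put $\phi=\dist(\cdot,Z)$. Let $Y$ be the set of points $\by$ such that $\phi$ is differentiable at $\by$, $\nabla\phi(\by)\ne\bm0$, and for each nearest point $\bx\in Z$ some $g\in\widetilde W$ has $\nabla g(\bx)\notin\R\nabla\phi(\by)$. This set depends only on $\widetilde W$.

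We check that $Y$ has positive measure. Choose $\bz\in Z$ near which $Z$ is a smooth manifold, and choose $\bw\in T_{\bz}X\setminus T_{\bz}Z$. Then $\phi(\bz+t\bw)\ge ct$ for some $c>0$ and all small $t>0$. Since $\phi$ is Lipschitz, Rademacher's theorem and integration along lines parallel to $\bw$ show that $\nabla\phi^\top\bw\ge c/2$ on a set of positive measure in every neighborhood of $\bz$. For $\by$ close to $\bz$, the nearest points $\bx\in Z$ are close to $\bz$, so $\nabla f(\bx)$ is almost orthogonal to $\bw$. It therefore cannot be parallel to a bounded vector $\nabla\phi(\by)$ with $\nabla\phi(\by)^\top\bw\ge c/2$. Such points $\by$ belong to $Y$.

Query a Gaussian point $\by$ conditioned on $Y$. Almost surely $\dist(\cdot,X)$ is differentiable at $\by$. Suppose that the answer $\bx$ lies in $Z$. Then $\phi\ge\dist(\cdot,X)$ with equality at $\by$, so the two gradients agree there. Moreover, $\dist(\by+\bx'-\bx,X)\le\dist(\by,X)$ for all $\bx'\in X$, so this gradient is orthogonal to $T_{\bx}X$. Hence $f$ satisfies the linear condition $\nabla g(\bx)\in\R\nabla\phi(\by)$. By the definition of $Y$, some member of $\widetilde W$ does not.

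Starting from $\cP$, at most $N-1$ queries therefore leave only $\R f$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
Choose points $\bx^1,\dots,\bx^d$ that are good for $W$ and have distinct affine tangent hyperplanes $H_1,\dots,H_d$. This is possible because a hyperplane meets $X$ in a null set. At each of these points $\bx=\bx^i$ we impose two groups of linear conditions on $g\in\widetilde W$.

First, we require that $g(\bz)=O(|\bz-\bx|^d)$ for $\bz\in X$. By \eqref{eq:coordinates}, this takes at most $\binom{j+d-2}{d-1}$ conditions. Using $f$ as one of the local coordinates on $\R^p$, we see that the Taylor polynomial of $g$ of degree $d-1$ at $\bx$ is now that of $fh$, for some polynomial $h$ of degree at most $d-2$. Second, we require that this Taylor polynomial vanishes. This takes at most $\binom{p+d-2}{d-2}$ further conditions. Let $V\subseteq\widetilde W$ be the subspace on which the conditions at all $d$ points hold. Its codimension is $O_d(j^{d-1}+p^{d-2})$.

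Let $g\in V$. Since $\deg g\le d$, the polynomial $\bw\mapsto g(\bx^i+\bw)$ is homogeneous of degree $d$. Its restriction to $T_{\bx^i}X$ is thus the term of degree $d$ in the expansion of $g|_X$. By \eqref{eq:coordinates}, this term is a polynomial in $d\varphi_1,\dots,d\varphi_{j-1}$. Extend these differentials to linear forms on $\R^p$, and let $L_i$ be the $j$-dimensional space spanned by them and $df(\bx^i)$. The space $L_i$ does not depend on $g$. We have shown that on $H_i$ the polynomial $g$ agrees with a polynomial of degree at most $d$ in the forms of $L_i$.

Let $L=L_1+\dots+L_d$, and let $\bw$ be annihilated by $L$. Then $\bw$ is parallel to each $H_i$, and $\partial_{\bw}g$ vanishes on each $H_i$. A polynomial of degree at most $d-1$ that vanishes on $d$ distinct hyperplanes is zero. Hence $g$ is a polynomial in the forms of $L$.

Write $\cP_e(L)$ for the polynomials of degree at most $e$ in these forms, and let $\ell\in\cP_1(L_1)$ be an equation of $H_1$. Since $g$ agrees on $H_1$ with a member of $\cP_d(L_1)$, we obtain
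\[
V\subseteq\cP_d(L_1)+\ell\,\cP_{d-1}(L).
\]
As $\dim L\le dj$, the second summand has dimension $O_d(j^{d-1})$. So $V\cap\cP_d(L_1)$ has codimension $O_d(j^{d-1})$ in $V$. A basis of $L_1$ gives the map $\pi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:position}]
Fix $j$ and $\pi$. Let $V_i$ be the space of polynomials $G\circ\pi\in\cP$ that vanish at $\bx^1,\dots,\bx^i$, so that $\dim V_0=N_j$. Suppose that the bound fails. Then $\dim V_k\ge2$, and $V_i=V_{i-1}$ for more than $pj$ indices $i$. For each such $i$, the space $V_{i-1}$ contains a polynomial outside $\R f$. Given its predecessors, $\bx^i$ is therefore confined to a subset of $X$ of dimension at most $p-2$.

The tuples that fail for this $\pi$ thus form a semialgebraic set of dimension less than $k(p-1)-pj$. The map $\pi$ has $pj$ parameters, so the tuples that fail for some $j$ and $\pi$ form a semialgebraic set $B$ of dimension less than $k(p-1)$.

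By quantifier elimination, $B$ is described by polynomials whose number and degrees are bounded in terms of $p,d,k$. Let $H$ be the product of those that do not vanish identically on $X^k$. A point of $B$ with $H\ne0$ would be an interior point of $B$ in $X^k$, which is impossible. Hence $B\subseteq\{H=0\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We spend at most $s$ queries on Lemma~\ref{lem:sampling} and then run Algorithm~\ref{alg}. By Corollary~\ref{cor:generic}, we may assume that all answers are good, and that the first $k_0$ answers satisfy both $\cR(\bx^1,\dots,\bx^{k_0})=0$ and Lemma~\ref{lem:position}.

We begin with a counting bound. Let $m\ge s$ and $b_s\le\dots\le b_m$. Suppose that, for $s\le j\le m$, every subspace of the current space with rank at most $j$ has dimension at most $b_j$. Then the number of further queries made while the rank is at most $m$ does not exceed
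\begin{equation}\label{eq:count}
b_s+\sum_{j=s+1}^m\frac{b_j-b_{j-1}}{j-s+1}.
\end{equation}
To see this, let $\omega$ equal $1$ on $(0,b_s]$ and $1/(j-s+1)$ on $(b_{j-1},b_j]$. A space of dimension greater than $b_{j-1}$ has rank at least $j$. By \eqref{eq:gain}, a query thus lowers the dimension from $n$ to some $n'\le n-1/\omega(n)$. Since $\omega$ is nonincreasing, $\int_{n'}^n\omega\ge1$. The integral of $\omega$ over $(0,b_m]$ is \eqref{eq:count}.

By Lemma~\ref{lem:rank}, we may take $m=p$ and $b_j=N_j-1$. This gives
\begin{equation}\label{eq:greedy}
Q\le s+N_s-1+\sum_{j=s+1}^p\frac{N_j-N_{j-1}}{j-s+1}.
\end{equation}
For $d=2$ each summand equals $1+s/(j-s+1)$, and so $Q\le N_s+p+s\ln p$.

Now let $d\ge3$. Implicit constants depend only on $d$. We have $N_j=j^d/d!+O(j^{d-1})$ and $N_j-N_{j-1}=O(j^{d-1})$. If $s\ge p^{1-1/(2d)}$, then \eqref{eq:greedy} gives
\[
Q\le s^d/d!+O(p^{d-1}\log p)=(1+o(1))\,s^d/d! .
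\]

Assume therefore that $s<p^{1-1/(2d)}$, and put $m=\lceil p^{1-1/(4d)}\rceil$. Let $W$ be the space that remains after the first $k_0$ answers. The map $g\mapsto(J_{\bx^i}g)_{i\le k_0}$ is injective, and on $W$ each of its components takes values in a space of dimension at most $s-1$. So $\dim W\le sk_0$. By \eqref{eq:gain}, the number of further queries made while the rank exceeds $m$ is at most $sk_0/(m-s)=o(p^{d-1})$.

All members of $\widetilde W$ vanish at $\bx^1,\dots,\bx^{k_0}$. By Lemmas~\ref{lem:structure} and~\ref{lem:position}, a subspace of $W$ with rank at most $j\le m$ has dimension at most
\[
b_j=(N_j-k_0)_++E,\qquad E=c_d(m^{d-1}+p^{d-2})+pm+1 .
\]
Since $d\ge3$, we have $E=o(p^{d-1})$. By \eqref{eq:count}, the algorithm stops after at most $(N_s-k_0)_++E+O(m^{d-1}\log p)$ more queries. In total,
\[
Q\le k_0+(N_s-k_0)_++o(p^{d-1})=\max\{k_0,N_s\}+o(p^{d-1}).
\]
In this range, $k_0=p^{d-1}/d!+o(p^{d-1})$ and $N_s=s^d/d!+o(p^{d-1})$. All error terms are uniform in the norm.
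\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Fix an inner product on $A$, and define $e(\bz)\in A$ by $\langle h,e(\bz)\rangle=h(\bz)$. Answers do not change under positive scaling of the model. It is therefore enough to find a compact subset of $S\cap A'$, of positive measure in $A'$, on which the answer is constant; its positive multiples form $S'$. If $e(\by)=0$, all models answer $\by$ and we take $A'=A$. Otherwise we may assume that $g(\by)<0$ on $S$, the opposite sign being symmetric.

\emph{Step 1: the distance as a function of the model.} Let $r(g)$ be the distance from $\by$ to the zero set of $g$. Let $U\subset A$ be a small open ball around a member of $S$ that is a density point of $S$. For $g\in U$, we have $g(\by)<0$, the nearest zeros $\bx$ of $g$ stay in a fixed compact set, and $\nabla g(\bx)$ stays away from $\bm 0$. Put $\bv=(\bx-\by)/r(g)$. The proof of Lemma~\ref{lem:opt} gives $\nabla g(\bx)^\top\bv=\|\nabla g(\bx)\|_*$.

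By the implicit function theorem, the equation $h(\by+\tau\bv)=0$ has a positive solution $\tau(h)$ near $h=g$ with $\tau(g)=r(g)$. After shrinking $U$, all these functions $\tau$ are defined on $U$ and have uniformly bounded first and second derivatives. Their minimum is $r$. Hence $r$ is Lipschitz on $U$, and $r(g)-C|g|^2$ is concave for some $C$. Wherever $r$ is differentiable,
\begin{equation}\label{eq:envelope}
u(g):=-\nabla r(g)=\frac{e(\bx)}{\|\nabla g(\bx)\|_*}\quad\text{for every nearest zero $\bx$ of $g$.}
\end{equation}
The set $\{\bz\mid e(\bz)\in\R u(g)\}$ consists of zeros of $g$ and contains all nearest ones. So the set of nearest zeros, and with it the answer, depends only on $\R u(g)$. If $u=0$ on a subset of $S\cap U$ of positive measure, we again take $A'=A$. Assume that this is not the case.

\emph{Step 2: a subset with uniform estimates.} Partition $\{\bz\mid e(\bz)\ne0\}$ into finitely many smooth semialgebraic manifolds on which $e/|e|$ has constant rank. By the rank theorem, these are covered by countably many pieces, each mapped submersively onto a submanifold of the unit sphere of $A$. Some piece contains the answers of a subset of $S\cap U$ of positive measure. Let $M$ be the manifold of positive multiples of its image. For almost every model $g$ in this subset, with answer $\bx$, we have $u(g)\in M$ and
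\begin{equation}\label{eq:tangent}
u(g)\in T_{u(g)}M\subseteq\spn\{e(\bx),\partial_1e(\bx),\dots,\partial_pe(\bx)\}.
\end{equation}
By Alexandrov's theorem \citep[Section~6.4]{eg}, $r$ has a second-order Taylor expansion almost everywhere. We can thus choose a compact set $T$ of these models, of positive measure, and constants $C,\gamma>0$ such that
\begin{equation}\label{eq:alexandrov}
|r(g+h)-r(g)+\langle u(g),h\rangle|\le C|h|^2\qquad\text{for }g\in T,\ |h|\le\gamma .
\end{equation}
Comparing these expansions at two nearby points $g,g'$, with $|h|=|g-g'|$, shows that $u$ is Lipschitz on $T$. We shrink $T$ so that $u(T)$ lies in a small coordinate patch of $M$. Then the subspace $E(g)=(T_{u(g)}M)^\perp$ is a Lipschitz function of $g\in T$.

\emph{Step 3: the answer is constant along $E(g)$.} Let $g$ and $g'=g+w$ belong to $T$, where $w\in E(g)$ is small. Let $\bx,\bx'$ be their answers, and write $u=u(g)$ and $u'=u(g')$. The constants $C_i$ below do not depend on $g$ or $g'$. Since $w\perp u$, we have $g'(\bx)=0$, and so $\Delta:=r(g)-r(g')\ge0$. Decompose $u'=\lambda u+b$ with $b\perp u$. Here $\lambda$ is close to one.

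The polynomial $g'-\theta b$ vanishes at $\bx$ for every $\theta$. For a small fixed $\theta>0$, inequality \eqref{eq:alexandrov} gives
\[
r(g)\ge r(g'-\theta b)\ge r(g')+(\theta-C\theta^2)|b|^2 .
\]
Hence $|b|^2\le C_1\Delta$.

Next, $\langle g,u'\rangle=-\langle w,u'\rangle$, because $g'(\bx')=0$. The polynomial $g-\langle g,u'\rangle u'/|u'|^2$ vanishes at $\bx'$, so its value of $r$ is at most $r(g')$. Since $r$ is Lipschitz, $\Delta\le C_2|\langle w,u'\rangle|$.

Finally, $u'$ and $\lambda u$ both lie on $M$, and $w$ is orthogonal to $T_{\lambda u}M=T_uM$. Taylor's theorem on $M$ gives $|\langle w,u'\rangle|=|\langle w,u'-\lambda u\rangle|\le C_3|w||b|^2$.

Together these yield $\Delta\le C_1C_2C_3|w|\Delta$, so $\Delta=0$ for small $w$. Then $\bx$ is a nearest zero of $g'$, and $\R u'=\R u$ by \eqref{eq:envelope}. By Step~1, $\bx'=\bx$.

\emph{Step 4: a slice of positive measure.} Let $P(g)$ be the orthogonal projection onto $E(g)$. For $w\in A$, define $F_w(g)=g+P(g)w$ on $T$. This map moves points by at most $|w|$, and it is bi-Lipschitz with constants tending to one as $w\to0$. Thus the measures of $F_w(T)$ and of the closed $|w|$-neighborhood of $T$, which contains both $T$ and $F_w(T)$, tend to the measure of $T$. Consequently, $\{g\in T\mid F_w(g)\in T\}$ has positive measure for every small $w$.

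By Fubini's theorem, there is a $g\in T$ for which the small $w\in E(g)$ with $g+w\in T$ have positive measure in $E(g)$. By Step~3, all these models $g+w$ share the answer $\bx$ of $g$. Their positive multiples have positive measure in $A'=\R g+E(g)$. Put $\bn=\nabla g(\bx)$. If $h\in A$ satisfies $h(\bx)=0$ and $\nabla h(\bx)=c\bn$, then $h-cg\in E(g)$ by \eqref{eq:tangent}, and hence $h\in A'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that an attack with $k$ counterfactual queries has positive success probability on a set of regular models of positive measure. By Fubini's theorem, we can fix its random choices so that it succeeds on a set $S$ for which $(\cP,S)$ is admissible.

We follow the run of the attack. Each finite sequence of factual queries splits the current set into countably many scale-invariant parts, and we keep one of positive measure. At each counterfactual query we apply Lemma~\ref{lem:key}. At the end we have an admissible pair $(A_k,S_k)$ with $\dim A_k\ge N-kp$, and all models in $S_k$ produce the same output. Since the attack succeeds on $S_k$, this set is a single ray. Hence $\dim A_k=1$ and $k\ge(N-1)/p$.

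If $k\le p$, some nonzero affine function $\ell$ vanishes at all $k$ answers. Lemma~\ref{lem:key} then gives $\ell^2\in A_k$. As $A_k$ also contains a regular polynomial, $\dim A_k\ge2$, a contradiction. The bound on $Q$ follows by taking for $K$ a compact set of regular polynomials of positive measure.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corner}]
For $s=1$, the claim follows from Theorem~\ref{thm:lower} and \eqref{eq:monotone}. Let $s\ge2$, and choose a unit vector $\bv$ with $\dim L(\bv)=s$. Let $\ba^1$ be in the relative interior of $\partial\|\bv\|$. Choose a basis $\ba^2,\dots,\ba^s$ of the directions of the affine hull of $\partial\|\bv\|$, so short that $\ba^1+\sum_{i\ge2}c_i\ba^i\in\partial\|\bv\|$ whenever $|\bm c|\le1$. Let $\pi:\R^p\to\R\times\R^{s-1}$ have the rows $\ba^1,\dots,\ba^s$. Then $\pi$ is surjective and $\pi(\bv)=(1,\bm0)$. Since subgradients have dual norm one,
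\begin{equation}\label{eq:cone}
\|\bw\|\ge|t|+|\bu|\qquad\text{whenever }\pi(\bw)=(t,\bu).
\end{equation}

Define a polynomial of degree $d$ in $s$ variables by
\[
F_0(t,\bu)=\begin{cases}
t\,(t^2+1+|\bu|^2)^{(d-1)/2}, & d\text{ odd},\\
(9t^2-1-|\bu|^2)\,(t^2+1+|\bu|^2)^{(d-2)/2}, & d\text{ even}.
\end{cases}
\]
At each real zero of its homogenization on the unit sphere, the derivative in $t$ is nonzero, and the gradient in the other variables is at most a third as large. By compactness of the sphere, every $F$ of degree at most $d$ that is sufficiently close to $F_0$ satisfies $|\nabla_{\bu}F|<|\partial_tF|$ on its whole zero set. Such an $F$ also changes sign and has a nonzero coefficient of $t^d$. The projection of its zero set to $\bu\in\R^{s-1}$ is therefore a proper local diffeomorphism, and hence a covering. So the zero set is a nonempty finite union of graphs $t=\phi(\bu)$ of $1$-Lipschitz functions on $\R^{s-1}$.

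Let $f=F\circ\pi$ and $\pi(\by)=(t_0,\bu^0)$. If $\pi(\bz)=(\phi(\bu),\bu)$, then \eqref{eq:cone} gives
\[
\|\bz-\by\|\ge|\phi(\bu)-t_0|+|\bu-\bu^0|\ge|\phi(\bu^0)-t_0| .
\]
The right-hand side is the distance from $\by$ to a zero of $f$ on the line $\by+\R\bv$. The oracle may thus answer every query with $\by+\tau\bv$, where $\tau$ is the root of $f(\by+\tau\bv)$ of least absolute value, taken positive in case of a tie. This root is simple.

Since $s\ge2$, almost every such $F$ is irreducible, and then $f$ is regular. Let $K$ be a compact set of these regular models with positive measure in the $N_s$-dimensional space of polynomials $G\circ\pi\in\cP$.

Consider an admissible pair $(A,S)$, where $S$ consists of positive multiples of members of $K$, and a query $\by$. Only finitely many points of $\by+\R\bv$ are common zeros of $A$. If one of them is the answer on a subset of $S$ of positive measure, we keep this subset and $A$. Otherwise, by the implicit function theorem, $\tau$ agrees on a subset of positive measure with a smooth function of $f\in A$ whose differential is a nonzero multiple of the nonzero functional $h\mapsto h(\by+\tau\bv)$. By Fubini's theorem in local coordinates, some level set meets this subset in positive $(\dim A-1)$-dimensional measure. This level set lies in the hyperplane $\{h\in A\mid h(\by+\tau\bv)=0\}$.

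In both cases we obtain an admissible pair with a common answer, at the cost of at most one dimension. The argument of Theorem~\ref{thm:lower} now gives $N_s-k\le1$ for every attack with $k$ counterfactual queries that succeeds on $K$.
\end{proof}

\subsection{Robust Counterfactuals}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
The feasible points are those on the opposite side of $X$ whose Euclidean distance to $X$ is at least $\rho$. For an optimal point $\bz$, this distance equals $\rho$. Since $\rho$ is below the reach, $\bz$ has a unique Euclidean nearest point $\bx\in X$, and the Euclidean distance to $X$ is continuously differentiable near $\bz$. Its gradient at $\bz$ is $\bn=(\bz-\bx)/\rho$, a unit normal of $X$ at $\bx$ \citep[Theorem~4.8]{federer}.

By the first-order optimality condition, the gradient of the $\ell_q$-norm at $\bz-\by$ is a positive multiple of $\bn$. The attacker therefore knows $\bn$ and $\bx=\bz-\rho\bn$, and obtains the equations $J_{\bx}g=0$. The query has the form
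\[
\by=\bx\pm\rho\,\frac{\nabla f(\bx)}{|\nabla f(\bx)|}+t\,\psi(\nabla f(\bx)),\qquad t\in\R .
\]
As in the proof of Theorem~\ref{thm:passive}, the point $\bx$ almost surely avoids any given proper algebraic subset of $X$. The rest of that proof applies without change.
\end{proof}

\end{document}
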